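# When Is Empirical Efficiency Maximization Valid?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical efficiency maximization adjusts a randomized experiment for covariates by choosing, from a working class, the adjustment with the smallest estimated variance. Its theory assumes that the fit converges and that the class is Donsker. Rubin and van der Laan (2008) left open how to ensure convergence for their logistic class. We give the exact condition for validity. For bounded classes and outcomes, the estimator is asymptotically unbiased under every law if and only if the class has convex closure and satisfies an equicontinuity condition at radius $n^{-1/4}$, which is strictly weaker than the Donsker property. Both conditions are necessary even when the treatment effect is zero. The logistic class fails, and the limiting type I error of its Wald test can be arbitrarily close to one. We then construct a fit that converges for every Glivenko–Cantelli class, whether or not the population minimizer is unique. For nonconvex universally Donsker classes, validity can be restored exactly when the optimization tolerance is of larger order than $n^{-1/2}$.

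## 1 The Variance-Minimizing Adjustment

Let $(W_i,Y_{i,T},Y_{i,C})$, $i\le n$, be i.i.d. covariates and counterfactual outcomes, with covariate law $P_W$. We call their law *bounded* if both outcomes are bounded. A random subset of $n\pi_n$ subjects is treated, where $\pi_n=\pi+o(n^{-1/2})$ and $0<\pi<1$. We observe each subject's covariates, arm, and outcome $Y$ in that arm. The target is $\mu=E[Y_T-Y_C]$.

Write $\mathbb P_T,\mathbb P_C,\mathbb P_n$ for averages over the treated, the controls, and all subjects, and put $\mathbb D_n=\mathbb P_T-\mathbb P_C$. Each function $Q$ of the covariates gives an unbiased estimator
$$\mu_{n,Q}=\mathbb D_n(Y-Q).\tag{1}$$
Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote standard deviation and covariance under $P_W$, and let $\kappa=\pi(1-\pi)$. The asymptotic variance of (1) is
$$\sigma^2(Q)=\frac{\mathrm{Var}(Y_T-Q)}{\pi}+\frac{\mathrm{Var}(Y_C-Q)}{1-\pi}=\sigma^2(Q^\star)+\frac{\|Q-Q^\star\|^2}{\kappa},\tag{2}$$
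where $Q^\star=(1-\pi)E[Y_T|W]+\pi E[Y_C|W]$. Define $\sigma_n^2(Q)$ by substituting $\pi_n$ and the variances under $\mathbb P_T$ and $\mathbb P_C$. We study fits that minimize
$$K_n(Q)=\sigma_n^2(Q)+\theta\,\mu_{n,Q}^2,\qquad\theta\in\{0,1\},\tag{3}$$
over a working class $\mathcal Q$.

With $\theta=1$, this is the criterion of Rubin and van der Laan (2008): least squares with weights $\pi_n^{-2}$ and $(1-\pi_n)^{-2}$, after minimizing over an additive constant. With $\theta=0$, it is the rule of reporting the adjustment with the smallest standard error.

Throughout, members of $\mathcal Q$ are bounded by a common constant $b$. For measurability, we assume that singletons are measurable and that each member is a pointwise limit of functions from a fixed list $q_1,q_2,\ldots\in\mathcal Q$.

Lemma 2 of Rubin and van der Laan shows that $\sqrt n(\mu_{n,Q_n}-\mu)\to N(0,\sigma^2(Q_0))$ if $\mathcal Q$ is Donsker and the fit $Q_n$ converges to a fixed $Q_0$. They conjectured that good optimization would usually supply this convergence.

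## 2 What is a Safe Working Class?

Fix any $a>0$. Call a fit $Q_n\in\mathcal Q$ *accurate* if, with probability tending to one,
$$K_n(Q_n)\le\inf_{\mathcal Q}K_n+an^{-1/2}.$$
Call it *asymptotically unbiased* if $\sqrt n(\mu_{n,Q_n}-\mu)$ converges in law to a distribution with mean zero, Gaussian or not.

Let $\overline{\mathcal Q}$ be the closure in $L^2(P_W)$ of $\{Q-P_WQ:Q\in\mathcal Q\}$. The two relevant conditions are that
$$\overline{\mathcal Q}\text{ is convex},\tag{4}$$
and that, for every $Q_0\in\overline{\mathcal Q}$,
$$E\sup_{Q\in\mathcal Q:\ \|Q-Q_0\|<n^{-1/4}}|(\mathbb P_n-P_W)(Q-Q_0)|=o(n^{-1/2}).\tag{5}$$
Our main result follows. Proofs are collected in the appendix.

**Theorem 1.** *For either value of $\theta$, the following are equivalent.*

*(A) Under every bounded law with $\mu=0$, some accurate fit is asymptotically unbiased.*

*(B) Conditions (4) and (5) hold for every $P_W$.*

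*(C) Under every bounded law, $\sigma^2$ has a unique minimizer $Q_0$ in $\overline{\mathcal Q}$, and every accurate fit satisfies*
$$\|Q_n-Q_0\|=O_P(n^{-1/4}),\qquad\mu_{n,Q_n}-\mu_{n,Q_0}=o_P(n^{-1/2}),\qquad\sigma_n^2(Q_n)\to_P\sigma^2(Q_0).$$
*In particular, $\sqrt n(\mu_{n,Q_n}-\mu)\to N(0,\inf_{\mathcal Q}\sigma^2)$ in law.*

*For $\theta=1$ the equivalence also holds with $P_W$ fixed, if (A) ranges instead over bounded laws with constant $Y_T-Y_C$.*

The fit in (A) may depend on the true law. Thus no tie-breaking rule can rescue a class that violates (B).

The idea behind necessity is as follows. A treatment effect can be built so that it changes (3), to first order, by nearly a multiple of the chance imbalance $\mathbb D_nQ$. Among functions of almost equal population variance, the fit is then selected for the error it will make. Avoiding bias requires the imbalance to be essentially constant across all such functions. This rules out ties, which forces (4), and it limits local complexity, which is (5).

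### 2.1 Convex Classes

Every Donsker class satisfies (5), by asymptotic equicontinuity. So for a class that is Donsker under every $P_W$, validity is equivalent to (4) holding for every $P_W$. For example, a finite library fails as soon as two of its members differ by more than a constant.

Convexity alone is not enough. A Hölder ball of order $s$ on $[0,1]^d$ is Donsker when $s>d/2$. When $s\le d/2$, it contains all signed sums of about $\sqrt n$ disjoint bumps with height of order $n^{-1/4}$, and these violate (5) under the uniform law. The Donsker property is nevertheless not the exact boundary.

**Proposition 1.** *Some bounded convex class satisfies (5) for every $P_W$ on $[0,1)$, but is not Donsker under the uniform law.*

### 2.2 Binary Outcome

Rubin and van der Laan proposed the class of functions $1/(1+e^{-\alpha-\beta^Tw})$. It is Donsker under every $P_W$, but it is not convex. Its bias can be arbitrarily large, even with binary outcomes and equal allocation.

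**Theorem 2.** *Let $\pi=1/2$ and let $\mathcal Q$ be the logistic class on $\mathbb R^{2k}$. There is a law with finitely supported covariates, under which $Y_T$ and $Y_C$ are both Bernoulli$(4/9)$, with the following property. For either $\theta$, any fit within $o_P(n^{-1/2})$ of minimizing (3) satisfies $\sigma_n^2(Q_n)\to_P17/18$ and*
$$\sqrt n\,\mu_{n,Q_n}\to\sqrt{\frac{73}{78}}\,N_0-\frac1{\sqrt{117k}}\sum_{j=1}^k|N_j|\quad\text{in law},\tag{6}$$
*where the $N_j$ are independent standard normal variables.*

The limit has variance below one and mean about $-0.074\sqrt k$. As $k$ grows, the limiting coverage of the Wald interval tends to zero. The second moment of the limit also diverges, while the unadjusted estimator has asymptotic variance $80/81$.

## 3 Restoring Convergence

We now construct a convergent fit. Choose a tolerance $a_n>0$, and let $\|\cdot\|_n$ be standard deviation under $\mathbb P_n$. Start from
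$$\mathcal A_{n,0}=\{q_i:K_n(q_i)<\inf_{\mathcal Q}K_n+a_n\}.$$
For $j=1,\ldots,n$, let $k_{n,j}$ be the least $k$ for which
$$\mathcal A_{n,j-1}\cap\{Q:\|Q-q_k\|_n^2<4^{-j}+a_n\}$$
is nonempty, and call this set $\mathcal A_{n,j}$. Let $Q_n$ be the first listed member of $\mathcal A_{n,n}$. The rule is deterministic, uses all the data, and ignores their order.

A data-driven tolerance is $a_n=(\hat R_n+n^{-1/2})^{1/2}$. Here $\hat R_n=E_\varepsilon\sup_{\mathcal Q}|n^{-1}\sum_i\varepsilon_iQ(W_i)|$, with the expectation taken over independent random signs.

**Theorem 3.** *Consider any bounded law.*

*(A) If $\mathcal Q$ is $P_W$-Glivenko–Cantelli and the data-driven tolerance is used, then $\|Q_n-Q_0\|\to_P0$ for a nonrandom minimizer $Q_0$ of $\sigma^2$ over $\overline{\mathcal Q}$.*

*(B) If $\mathcal Q$ is $P_W$-Donsker, the same holds for any deterministic $a_n\to0$ with $\sqrt na_n\to\infty$. With either tolerance, $\sqrt n(\mu_{n,Q_n}-\mu)\to N(0,\inf_{\mathcal Q}\sigma^2)$ in law.*

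Part (B) covers the logistic class under every covariate law. It therefore answers the question of Rubin and van der Laan, and the modification it makes is as small as possible.

**Corollary 1.** *Suppose $\mathcal Q$ is Donsker for every $P_W$ and violates (4) for some $P_W$. Let $a_n>0$ be deterministic. There is a fitting rule within $a_n$ of minimizing (3) that is asymptotically unbiased under every bounded law if and only if $\sqrt na_n\to\infty$.*

## 4 Inference

Theorem 3 treats each law separately. One random draw gives coverage that is also uniform over outcome laws, using the original fitting routine.

Before seeing the data, draw $\gamma_k$ independently and uniformly from $[-1,1]$, and set $H=\sum_k2^{-k}\gamma_kq_k$. Take $\lambda_n\to0$ with $\sqrt n\lambda_n\to\infty$. Let $Q_n$ be an accurate fit to the perturbed outcomes $Y_i+\lambda_nH(W_i)$. Compute $\mu_{n,Q_n}$ and $\sigma_n(Q_n)$ from the original outcomes.

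**Theorem 4.** *Let $\mathcal Q$ be $P_W$-Donsker, and let probabilities include the draw of $H$.*

*(A) Under each bounded law, $\|Q_n-Q_H\|\to_P0$ for a minimizer $Q_H$ determined by the law and $H$.*

*(B) Take any sequence of laws with covariate law $P_W$, uniformly bounded outcomes, and $\inf_{\mathcal Q}\sigma^2$ bounded away from zero. Then $\sigma_n^2(Q_n)-\inf_{\mathcal Q}\sigma^2\to_P0$, and $\sqrt n(\mu_{n,Q_n}-\mu)/\sigma_n(Q_n)\to N(0,1)$ in law.*

## 5 Relationship to Earlier Results

General theories of nonlinear adjustment assume that the fit stabilizes and that an empirical process remainder vanishes. See Guo and Basse (2023), Cohen and Fogarty (2024), and Bannick et al. (2025). The Donsker condition can be avoided through cross-fitting (Chernozhukov et al., 2018) or algorithmic stability (Chen et al., 2022). These results give sufficient conditions. We know of no earlier necessary and sufficient condition on a general working class.

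The radius $n^{-1/4}$ comes from Giné and Zinn (1984), whose characterization of Donsker classes combines pregaussianity with equicontinuity at that scale. The sufficiency half of Theorem 1 is a localization argument in the style of Koltchinskii (2006). The main contribution is necessity.

Nonconvexity is known to create ties that slow least squares prediction (Lee et al., 1998; Mendelson, 2008). The closest precedent for the role of (4) is Janson et al. (2015). They show that projection onto a nonconvex subset of Euclidean space can have unbounded degrees of freedom. Our passage from uniqueness to convexity adapts the fixed point argument of Vlasov (1961).

Slowly shrinking tolerances are known to recover the *set* of minimizers (Royset and Wets, 2020). Theorem 3 extracts a single point by combining identification by enumeration (Gold, 1967) with the nested sets of classical selection theorems (see Jayne and Rogers, 1985). Theorem 4 draws on uniqueness of maximizers under random perturbation (Kim and Pollard, 1990) and on randomized selection (Tian and Taylor, 2018).

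## 6 Discussion

Every fixed adjustment is unbiased, so choosing the most precise one may appear harmless. Theorem 1 identifies the classes for which this is true without assumptions on the data. For other classes the bias appears at the $\sqrt n$ scale, and better optimization cannot remove it.

Our results concern fixed bounded classes and bounded outcomes. We do not claim that convexity is necessary when only binary outcomes are allowed, which is why Theorem 2 treats the logistic class directly. We also do not analyze local searches that stop far from the global minimum, or the computational cost of finding that minimum.

## Appendix: Proofs

**Conventions.** Conditioning on the assignments, we treat the arms as independent i.i.d. samples with laws $P_T$ and $P_C$. Adding a constant to $Q$ changes none of (1)–(3), so we center members of $\mathcal Q$ under $P_W$ when convenient.

A fixed element of $\overline{\mathcal Q}$ is an almost everywhere limit of members of $\mathcal Q$. Almost surely, it is therefore their limit at all sample points. Hence countably many such elements may be treated as members of $\mathcal Q$ in the bounds below.

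The letter $M$ denotes constants depending only on $b$, $\pi$ and the outcome bound. Put
$$K(Q)=\sigma^2(Q)+\theta\mu^2,\qquad\mathcal E(Q)=K(Q)-\inf_{\mathcal Q}K,\qquad\Gamma_n(Q)=K_n(Q)-\inf_{\mathcal Q}K_n.$$

**Lemma 1.** *Let $g$ range over a class of centered functions bounded by $4b$, and let $\phi=E\sup|\mathbb P_ng|$. For a bounded function $r(W,Y)$, put*
$$R_n(g)=\sum_{z\in\{T,C\}}\big\{|(\mathbb P_z-P_z)(g^2-2rg)|+|\mathbb P_zg|\big\}.$$
*Then, with $M$ depending also on the bound for $r$,*
$$\phi\le E\sup|\mathbb D_ng|\le E\sup R_n(g)\le M\phi.$$
*Each of the three suprema has variance at most $M/n$. If one of them is $o_P(x_n)$ with $x_n\ge n^{-1/2}$, its mean is $o(x_n)$.*

*Proof.* By Jensen's inequality, $E\sup|\mathbb P_zg|$ is at most both $E\sup|\mathbb D_ng|$ and $M\phi$. The first inequality follows because $\mathbb P_n$ is a convex combination of $\mathbb P_T$ and $\mathbb P_C$. The second is immediate.

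For the third, note that $x\mapsto x^2-2rx$ vanishes at zero and is Lipschitz on $[-4b,4b]$. Apply symmetrization, contraction and desymmetrization (van der Vaart and Wellner, 1996, Lemma 2.3.6; Ledoux and Talagrand, 1991, Theorem 4.12).

One observation changes each supremum by at most $M/n$, so the Efron–Stein inequality bounds the variances. Finally, a tight sequence with bounded variances is uniformly integrable. □

We record two consequences. First, fix $Q_0\in\overline{\mathcal Q}$ and take $g=Q-Q_0$, $r=Y-Q_0$. Within an arm,
$$\mathrm{Var}_z(r-g)-\mathrm{Var}_z(r)=\mathbb P_z(g^2-2rg)+(2\mathbb P_zr-\mathbb P_zg)\mathbb P_zg.$$
Also $|\mu_{n,Q}^2-\mu_{n,Q_0}^2|\le M|\mathbb D_ng|$. Therefore, uniformly in $Q$,
$$|(K_n-K)(Q)-(K_n-K)(Q_0)|\le M_1R_n(Q-Q_0)+o(n^{-1/2}),\tag{7}$$
and so
$$\sup_{\mathcal Q}|K_n-K|=O_P\big(n^{-1/2}+E\sup_{\mathcal Q}|\mathbb P_nQ|\big).\tag{8}$$

Second, if $\mathcal Q$ is Glivenko–Cantelli, then $\overline{\mathcal Q}$ is compact. Indeed, for each $\epsilon>0$, Lemma 1 with $r=0$ provides a sample on which $\|Q-Q'\|^2\le\mathbb P_T(Q-Q')^2+\epsilon$ for all $Q,Q'$. A bounded class is totally bounded on a finite sample.

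**Lemma 2.** *Suppose $Q_0\in\overline{\mathcal Q}$ minimizes $K$, and let $\phi_n(x)=E\sup_{\mathcal E(Q)<x}|\mathbb P_n(Q-Q_0)|$. Let $M_0$ be the product of $M_1$ and the constant in Lemma 1. Among the numbers $2^jn^{-1/2}$, $j\ge0$, let $x_n$ be the least such that every larger one satisfies $\phi_n(x)\le x/(8M_0)$. Then, uniformly in $Q$,*
$$\tfrac12\mathcal E(Q)-O_P(x_n)\le\Gamma_n(Q)\le\tfrac32\mathcal E(Q)+O_P(x_n).\tag{9}$$

*Proof.* The number $x_n$ exists because $\phi_n$ is bounded. For $x=2^ix_n$ with $i\ge1$, Chebyshev's inequality gives
$$P\Big(\sup_{\mathcal E(Q)<x}M_1R_n(Q-Q_0)>x/4\Big)\le\frac{M}{nx^2}\le M4^{-i}.$$
Sum over $i\ge I$. Outside an event of probability $M4^{-I}$, every $Q$ satisfies $M_1R_n(Q-Q_0)\le\mathcal E(Q)/2+2^Ix_n$.

By (7), the bounds in (9) hold for $K_n(Q)-K_n(Q_0)$. Taking the infimum over $Q$ gives $0\le K_n(Q_0)-\inf K_n=O_P(x_n)$, and (9) follows. □

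### Proof of Theorem 1: sufficiency

Assume (4) and (5) for the given $P_W$. By (2), the unique minimizer $Q_0$ is the projection of the centered $Q^\star$ onto $\overline{\mathcal Q}$. Convexity gives $\mathcal E(Q)\ge\|Q-Q_0\|^2$.

Let $\omega_n(\delta)=E\sup_{\|Q-Q_0\|<\delta}|\mathbb P_n(Q-Q_0)|$. Shrinking functions toward $Q_0$ shows that
$$\omega_n(\lambda\delta)\le\lambda\,\omega_n(\delta)\qquad(\lambda\ge1).\tag{10}$$
Thus $\phi_n(2^jn^{-1/2})\le2^{j/2}\omega_n(n^{-1/4})$. By (5), $x_n=n^{-1/2}$ for large $n$.

For an accurate fit, (9) now gives $\mathcal E(Q_n)=O_P(n^{-1/2})$, and hence $\|Q_n-Q_0\|=O_P(n^{-1/4})$. By (5), (10) and Lemma 1, $\mathbb D_n(Q_n-Q_0)=o_P(n^{-1/2})$. Finally, $K_n(Q_n)-K_n(Q_0)=\Gamma_n(Q_n)-\Gamma_n(Q_0)\to_P0$, which gives consistency of $\sigma_n^2(Q_n)$.

So (B) implies (C). Accurate fits exist, so (C) implies (A). □

### Proof of Theorem 1: necessity

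We first establish (4) and (5) for a fixed $P_W$ in two cases.

* **Case I.** Here $\theta=1$, $P_W$ is arbitrary, and (A) holds for constant effects. Put $h=1$.
* **Case II.** Here $P_W$ has an atom $w_0$ of mass $p>2/3$, and (A) holds for $\mu=0$. Put $h=1-1\{W=w_0\}/p$.

In both cases $\eta=\|h\|^2<1/2$. It is zero in Case I and $(1-p)/p$ in Case II.

Take any bounded function $f$ and an independent random sign $\xi$. For real $t$, define
$$Y_T=f(W)+\xi+\pi t\,h(W),\qquad Y_C=f(W)+\xi-(1-\pi)t\,h(W).$$
These laws have $\mu=tP_Wh$ and are covered by (A). They all have $Q^\star=f$, so $\mathcal E$ does not depend on $t$.

Build all the experiments from the same covariates, signs and assignments. Let $Q_n^t$ be the fit supplied by (A). Below, $K_n$ and $\Gamma_n$ refer to $t=0$.

*Step 1: comparing opposite effects.* Up to terms free of $Q$, the criterion at $t$ is exactly $K_n(Q)-2t\,\mathbb L_nQ$, where
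$$\mathbb L_nQ=\frac{\pi}{\pi_n}\mathrm{Cov}_T(h,Q)-\frac{1-\pi}{1-\pi_n}\mathrm{Cov}_C(h,Q)+\theta\,\bar h_n\mathbb D_nQ.$$
Here the covariances are empirical, and $\bar h_n=\pi\mathbb P_Th+(1-\pi)\mathbb P_Ch$.

In Case I, $\mathbb L_n=\mathbb D_n$. In Case II, $P_Wh=0$ and $\langle h,Q\rangle=-Q(w_0)$, so
$$\mathrm{Cov}_z(h,Q)=(1-\mathbb P_zh)(\mathbb P_zQ+\langle h,Q\rangle).$$
In both cases, uniformly in $Q$,
$$\mathbb L_nQ=\mathbb D_nQ-\langle h,Q\rangle\mathbb D_nh+O_P(n^{-1/2})(|\mathbb P_TQ|+|\mathbb P_CQ|)+o(n^{-1/2}).\tag{11}$$
In particular, $\sup_{\mathcal Q}|\mathbb L_nQ-\mathbb D_nQ|=O_P(n^{-1/2})$.

Fix $t>0$. Compare $Q_n^t$ with $Q$ and $Q_n^{-t}$ with $Q'$, and add the two accuracy inequalities. With probability tending to one, for all $Q,Q'$,
$$|\mathbb L_n(Q-Q')|\le\frac{\Gamma_n(Q)+\Gamma_n(Q')}{2t}+\frac{X_{n,t}}{\sqrt n},\qquad X_{n,t}=\sqrt n\,\mathbb L_n(Q_n^t-Q_n^{-t})+\frac at.\tag{12}$$
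Taking $Q=Q'$ and minimizing $\Gamma_n$ shows that $X_{n,t}\ge0$ on this event.

Let $e_n^t$ denote $\sqrt n$ times the estimation error in experiment $t$. Then
$$U_{n,t}:=\sqrt n\,\mathbb D_n(Q_n^t-Q_n^{-t})=e_n^{-t}-e_n^t+2t\sqrt n(\bar h_n-P_Wh).$$
By (A), $U_{n,t}$ is tight and all its subsequential limits have mean zero. By (11), $X_{n,t}$ is tight as well.

*Step 2: compactness.* The function $\Gamma_n$ is bounded by a constant free of $t$. Since $t$ is arbitrary, (12) gives $\sup_{Q,Q'}|\mathbb D_n(Q-Q')|\to_P0$. By Lemma 1, $\mathcal Q$ is Glivenko–Cantelli. Hence $\overline{\mathcal Q}$ is compact, and the remainder in (11) is uniformly $o_P(n^{-1/2})$.

Let $D$ be the diameter of the compact set of minimizers of $K$, and choose minimizers $Q_0,Q_1$ at distance $D$. By (8) and compactness, each $Q_n^t$ approaches this set. Therefore $\|Q_n^t-Q_n^{-t}\|\le D+o_P(1)$, and (11) yields
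$$X_{n,t}\le U_{n,t}+\frac at+D\|h\|\,|\sqrt n\,\mathbb D_nh|+o_P(1).\tag{13}$$

*Step 3: the scale in Lemma 2 is $O(n^{-1/2})$.* Suppose $\sqrt nx_n\to\infty$ along a subsequence. Minimality of $x_n$ then gives $\phi_n(x_n)>x_n/(8M_0)$. On the other hand, (9) and (12) give
$$\sup_{\mathcal E(Q)<x_n}|\mathbb D_n(Q-Q_0)|\le O_P(x_n)/t+O_P(n^{-1/2}),$$
where the first $O_P$ term is free of $t$. The supremum is therefore $o_P(x_n)$. Lemma 1 gives $\phi_n(x_n)=o(x_n)$, a contradiction.

*Step 4: ties and local imbalance vanish.* Let $\mathcal N_n=\{Q:\mathcal E(Q)<n^{-1/2}/\kappa\}$, and put
$$Z_n=\sqrt n\sup_{Q,Q'\in\mathcal N_n}|\mathbb L_n(Q-Q')|,\qquad V_n=\sqrt n\sup_{\mathcal N_n}\Gamma_n.$$
By Step 3 and (9), $V_n$ is tight. By (12), $(Z_n-V_n/t)_+\le X_{n,t}$ with probability tending to one, so $Z_n$ is tight too.

Let $(Z,V)$ be any subsequential limit in law, and put $\nu=E|N(0,1)|/\sqrt\kappa$. For fixed $g$, $\sqrt n\,\mathbb D_ng\to N(0,\|g\|^2/\kappa)$. For each $t$, pass to a further subsequence on which the variables in (13) converge jointly. Taking expectations in the limit gives
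$$E(Z-V/t)_+\le a/t+\nu\eta D.$$
Letting $t\to\infty$ gives $EZ\le\nu\eta D$.

Both $Q_0$ and $Q_1$ belong to $\mathcal N_n$. With $g=Q_1-Q_0$, (11) therefore gives
$$EZ\ge\nu\,\|g-\langle h,g\rangle h\|\ge\nu(1-\eta)D.$$
Since $\eta<1/2$, we conclude that $D=0$ and $Z_n\to_P0$.

Now take $f$ to be any $Q_0\in\overline{\mathcal Q}$. Then $\mathcal N_n$ is the ball in (5), and $(\mathbb L_n-\mathbb D_n)(Q-Q_0)=o_P(n^{-1/2})$ uniformly on it. Lemma 1 gives (5).

*Step 5: convexity.* Step 4 shows that every bounded centered $f$ has a unique nearest point $\Pi f$ in $\overline{\mathcal Q}$. By compactness and uniqueness, $\Pi$ is continuous in $\|\cdot\|$ on such functions.

Let $x$ be the midpoint of $Q,Q'\in\overline{\mathcal Q}$, and let $\lambda>0$. The closed convex hull of $\overline{\mathcal Q}$ is compact and consists of bounded functions. By Schauder's theorem, the map $y\mapsto\Pi(x+\lambda(x-y))$ has a fixed point $y$ on this hull. It lies in $\overline{\mathcal Q}$.

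With $f=x+\lambda(x-y)$, we obtain
$$(1+\lambda)^2\|x-y\|^2=\|f-y\|^2\le\frac{\|f-Q\|^2+\|f-Q'\|^2}{2}=\lambda^2\|x-y\|^2+\frac{\|Q-Q'\|^2}{4}.$$
So the squared distance from $x$ to $\overline{\mathcal Q}$ is at most $\|Q-Q'\|^2/(4+8\lambda)$. Letting $\lambda\to\infty$ shows that $x\in\overline{\mathcal Q}$, which proves (4). This completes both cases, and Case I is the last assertion of the theorem.

*Step 6: removing the atom.* Assume (A), and let $P_W$ be arbitrary. Case II applies to $P^w=\frac34\delta_w+\frac14P_W$ for every $w$. Standard deviation under $P_W$ is at most twice that under $P^w$, so midpoints that can be approximated under $P^w$ can be approximated under $P_W$. This gives (4).

For (5), represent $Q_0$ as an almost everywhere limit of $P_W$-centered members of $\mathcal Q$. For almost every $w$, it also belongs to the closure under $P^w$, up to a constant. Let $\mathcal G_n$ consist of the differences $g=q_k-Q_0$ with $\|g\|<n^{-1/4}$. Put
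$$\mathcal G_n(w)=\{g\in\mathcal G_n:|g(w)|<2n^{-1/4}\}.$$
Under $P^w$, members of $\mathcal G_n(w)$ have standard deviation below $2n^{-1/4}$.

Form a $P^w$ sample by replacing each $W_i$ with $w$, independently with probability $3/4$. Given $W_i$, the centered value of $g$ at the new observation has mean $g(W_i)/4$. Jensen's inequality, with (5) and (10) under $P^w$, therefore gives
$$S_n(w):=\sqrt n\sup_{\mathcal G_n(w)}|\mathbb P_ng|\to_P0$$
for almost every $w$, where an empty supremum is zero. Hence $S_n(W_0)\to_P0$ for an independent $W_0\sim P_W$.

By Chebyshev's inequality, each $g\in\mathcal G_n$ lies in $\mathcal G_n(W_0)$ with probability at least $3/4$. Conditioning on the sample gives
$$P\Big(\sqrt n\sup_{\mathcal G_n}|\mathbb P_ng|>\epsilon\Big)\le\tfrac43P(S_n(W_0)>\epsilon)\to0.$$
Lemma 1 turns this into (5). □

### Proof of Proposition 1

Let $\mathcal F_k$ contain the functions bounded by one that are constant on each of $4^k$ equal intervals. Put $c_k=1/(k\log k)$ and
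$$\mathcal Q=\Big\{\sum_{k\ge2}2^{-k}c_kf_k:f_k\in\mathcal F_k\Big\}.$$
This class is bounded, convex, and separable in the supremum norm.

With $\mathbb G_n=\sqrt n(\mathbb P_n-P_W)$, summing over the intervals $I$ gives
$$E\sup_{\mathcal F_k}|\mathbb G_nf|=\sum_IE|\mathbb G_n1_I|\le2^k.$$
Under the uniform law, the left side has a limit of at least $2^{k-1}$. Since $\sum c_k=\infty$, we get $E\sup_{\mathcal Q}|\mathbb G_nQ|\to\infty$. The class is therefore not Donsker.

For arbitrary $P_W$, split a difference $g=Q-Q'$ with $\|g\|<n^{-1/4}$ at levels $J=\lceil(\log_2n)/8\rceil$ and $8J$. The levels up to $J$ lie in a space of dimension $4^J$, and their sum has standard deviation at most $n^{-1/4}+2c_J2^{-J}$. Bound this part by Cauchy–Schwarz, the middle part by the preceding display, and the tail by its supremum norm:
$$E\sup|\mathbb G_ng|\le(2^Jn^{-1/4}+2c_J)+2\sum_{J<k\le8J}c_k+4\sqrt n\,2^{-8J}\to0.$$
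This implies (5). □

### Proof of Theorem 2

Let $e_j$ be the unit vectors of $\mathbb R^k$. Give mass $1/3$ to $W=0$, and set $Y_T=0$, $Y_C=1$ there. Give mass $2/(9k)$ to each point $(e_j,ue_j)$, for $j\le k$ and $u=-1,0,1$. At these three values of $u$, let the success probabilities be $(\frac12,1,\frac12)$ under treatment and $(0,\frac12,0)$ under control.

Both marginal means are $4/9$. The function $Q^\star$ equals $1/2$ at the origin and $(\frac14,\frac34,\frac14)$ on each block $j$.

Logistic functions are monotone in $u$ on each block. The best monotone approximations to $(\frac14,\frac34,\frac14)$ are $(\frac14,\frac12,\frac12)$ and its reversal. Up to constants, the minimizers of $K$ among blockwise monotone functions are therefore
$$Q_s=\bar Q+\tfrac18\sum_js_jU_j,\qquad s\in\{-1,1\}^k.$$
Here $U_j$ equals $u$ on block $j$ and zero elsewhere, and $\bar Q$ equals $3/8$ where $u=\pm1$ and $1/2$ elsewhere.

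Each $Q_s+\frac12$ is a limit of logistic functions. To see this, use the linear predictor $L$ at the origin and $\log3+L(1+s_ju)$ on block $j$, and let $L\to\infty$. Thus the centered $Q_s$ are exactly the minimizers in $\overline{\mathcal Q}$.

By (8), $\|Q_n-Q_{s_n}\|\to_P0$ for the nearest $Q_{s_n}$. The processes $\sqrt n(K_n-K)$ and $\sqrt n\,\mathbb D_n$ are polynomials in the finitely many values of $Q$, with tight coefficients. Since $\mathcal E(Q_n)\ge0$, it follows that
$$K_n(Q_{s_n})\le\min_sK_n(Q_s)+o_P(n^{-1/2}),\qquad\mathbb D_n(Q_n-Q_{s_n})=o_P(n^{-1/2}).$$

The residual $Y-Q_s$ has mean zero in each arm. Hence $\sqrt nK_n(Q_s)$ equals a term free of $s$, minus $\sum_js_jB_{n,j}$, plus $o_P(1)$, where
$$B_{n,j}=\tfrac12\sqrt n\,(\mathbb P_T+\mathbb P_C)\big[U_j(Y-\tfrac38)\big].$$

Put $A_{n,j}=\sqrt n\,\mathbb D_nU_j$ and $A_{n,0}=\sqrt n\,\mathbb D_n(Y-\bar Q)$. By the central limit theorem, the pairs $(A_{n,j},B_{n,j})$ converge to independent centered Gaussian pairs $(A_j,B_j)$ with covariance matrix
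$$\frac4{9k}\begin{pmatrix}4&1/2\\1/2&13/64\end{pmatrix}.$$
Jointly, $A_{n,0}\to A_0\sim N(0,11/12)$, which is independent of the pairs by symmetry in $u$.

So $s_{n,j}=\mathrm{sign}(B_{n,j})$ with probability tending to one, and
$$\sqrt n\,\mu_{n,Q_n}\to A_0-\tfrac18\sum_j\mathrm{sign}(B_j)A_j.$$
Write $A_j=4(2N_j+3N_j')/(3\sqrt{13k})$, where $N_j$ is the standardized $B_j$ and $N_j'$ is an independent standard normal. This gives (6), since $11/12+1/52=73/78$. Finally, $\sigma^2(Q_s)=11/12+1/36=17/18$, and (8) gives the limit of $\sigma_n^2(Q_n)$. □

### Proof of Theorem 3 and Corollary 1

Put
$$\delta_n=\sup_{\mathcal Q}|K_n-K|+\sup_{Q,Q'}\big|\|Q-Q'\|_n^2-\|Q-Q'\|^2\big|.$$
By (8), Lemma 1 and symmetrization, $\delta_n=O_P(E\hat R_n+n^{-1/2})$. Also $\hat R_n-E\hat R_n=O_P(n^{-1/2})$ by the Efron–Stein inequality. The mean $E\hat R_n$ tends to zero for a Glivenko–Cantelli class and is $O(n^{-1/2})$ for a Donsker class. In either part, then, $a_n\to_P0$ and $\delta_n/a_n\to_P0$.

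Let $\mathcal A_0$ be the compact set of population minimizers. Recursively, let $k_j$ be the least $k$ for which $\mathcal A_{j-1}\cap\{Q:\|Q-q_k\|\le2^{-j}\}$ is nonempty, and call that set $\mathcal A_j$. These nested compact sets meet in one point $Q_0$.

We show by induction that $P(k_{n,j}=k_j)\to1$. Suppose the earlier indices agree.

When $2\delta_n<a_n$, any listed function sufficiently close to $Q_0$ satisfies all the empirical constraints with $k=k_j$. So $k_{n,j}\le k_j$.

For each $k<k_j$, the population constraints have no solution in $\overline{\mathcal Q}$. By compactness, they still have none when $\mathcal E(Q)=0$ and the bounds on squared distances are all relaxed by some $\epsilon>0$. The empirical constraints then have no solution once $a_n+2\delta_n<\epsilon$. There are finitely many such $k$, which completes the induction.

It follows that $\|Q_n-Q_0\|\le2^{1-j}+o_P(1)$ for every $j$. For a Donsker class, asymptotic equicontinuity gives $\mathbb D_n(Q_n-Q_0)=o_P(n^{-1/2})$, and normality follows.

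For the corollary, suppose first that $\sqrt na_n\to\infty$, and apply part (B) with tolerance $\min(a_n,n^{-1/4})$. Otherwise $\sqrt na_n$ is bounded along a subsequence. The necessity proof of Theorem 1 applies unchanged along that subsequence, and would give (4) for every $P_W$. □

### Proof of Theorem 4

The perturbation replaces $Q^\star$ by $Q^\star+\lambda_nH$. Define
$$F_n(Q)=\langle H,Q\rangle-\frac{\kappa\,\mathcal E(Q)}{2\lambda_n},\qquad\mathcal S_n=\{Q\in\overline{\mathcal Q}:F_n(Q)>\sup F_n-\epsilon_n\}.$$
Take any $\epsilon_n\to0$ with $\sqrt n\lambda_n\epsilon_n\to\infty$. By (2) and (8), $P(Q_n\in\mathcal S_n)\to1$. This holds along the sequences in (B), since the constants in (8) involve only the bounds.

Fix $k$, and regard $\sup F_n$ as a function $\Psi$ of $\gamma_k$. It is Lipschitz with constant $b^2$. For $Q,Q'\in\mathcal S_n$ and $u>0$,
$$u2^{-k}\langle q_k,Q-Q'\rangle\le\Psi(\gamma_k+u)+\Psi(\gamma_k-u)-2\Psi(\gamma_k)+2\epsilon_n.$$
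On integrating over $\gamma_k\in[-1,1]$, the second difference cancels except near the endpoints, leaving at most $Mu^2$. Taking $u=\sqrt{\epsilon_n}$ shows that the oscillation of $\langle q_k,\cdot\rangle$ over $\mathcal S_n$ tends to zero in mean. These functionals separate the points of the compact set $\overline{\mathcal Q}$. Hence $\mathrm{diam}(\mathcal S_n)\to_P0$.

For (A), let $Q_H$ maximize $\langle H,\cdot\rangle$ among the minimizers of $K$. Compactness gives $\sup F_n\to\langle H,Q_H\rangle$. If $\epsilon_n\to0$ slowly enough, all such maximizers lie in $\mathcal S_n$ with probability tending to one. So $Q_H$ is almost surely unique, and $\|Q_n-Q_H\|\to_P0$.

For (B), let $Q_n'$ be the first listed member of $\mathcal S_n$. It depends on $H$ and the law, but not on the data. Asymptotic equicontinuity gives $\mathbb D_n(Q_n-Q_n')=o_P(n^{-1/2})$. Since $\mathcal E=O(\lambda_n)$ on $\mathcal S_n$, both $\sigma^2(Q_n')$ and, by (8), $\sigma_n^2(Q_n)$ equal $\inf_{\mathcal Q}\sigma^2+o_P(1)$. The Lindeberg theorem, applied to $\mu_{n,Q_n'}$ conditionally on $H$, finishes the proof. □
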